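\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{lem}[theorem]{\bf Lemma}
\newtheorem{rmk}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bta}{\boldsymbol{\tau}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsi}{\boldsymbol{\sigma}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
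\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}

\begin{document}

\title{\bfseries The Exact Worst-Case Rate of ADMM for the Adaptive Weighted Group Fused LASSO with a Full-Rank Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reed and Pramanik compute the Adaptive Weighted Group Fused LASSO by ADMM and establish convergence without a rate. We determine the best rate that holds for all full-rank designs. With $d\geq1$ penalized groups of size at least two and any fixed ADMM parameters, the coefficient error after $k$ iterations is $O(k^{-\alpha_d})$, where $\alpha_d=2^{d-1}/(2^d-1)$. This exponent, which decreases to $1/2$, is exact. For consecutive groups of size at least two and positive group and fusion penalties, every full-rank design has a response vector on which it is attained, for all ADMM parameters, from an open set of starting points. With Gaussian noise and nonrandom weights, those starting points give an error of this order at iteration $k$ with probability at least of order $1/k$. For $d\geq2$, a second example, with one nonconsecutive group, attains the exponent from the zero starting point, simultaneously for all ADMM parameters in a prescribed compact range.
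\end{abstract}

{\bf Keywords:} ADMM, Error bounds, Fused LASSO, Group LASSO, Lower bounds.

\section{Introduction:}

Regression coefficients are often believed to be sparse, grouped and locally constant at once. \citet{reed} encode these three beliefs in the Adaptive Weighted Group Fused LASSO (AWGFL), whose penalty is the sum of an adaptive LASSO term \citep{zou}, a group LASSO term \citep{yuanlin} and a fused LASSO term \citep{tibs}. They compute the estimator by the alternating direction method of multipliers (ADMM), with one auxiliary variable for each penalty, and stop when the primal and dual residuals are small. Their statistical theory concerns the exact minimizer. Its link to the computed coefficients is a convergence theorem that gives no rate.

This paper asks how far that theorem can be improved. With a full-rank design the objective is strongly convex, and ADMM converges geometrically for each of the three penalties used alone. One might therefore expect a geometric rate for their sum. We show that the correct worst-case rate is polynomial, and that its exponent depends on the number of groups. The cause is the fusion of coefficients across group boundaries, which lets one group pass the square of a small dual error to the next.

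\subsection{Background Literature:}

ADMM is Douglas--Rachford splitting applied to a dual problem \citep{eckstein,boyd}. Its residuals are $O(k^{-1/2})$ for general convex problems \citep{heyuan}, and an infinite-dimensional example of \citet{dy16} shows that this exponent is optimal. If one term is strongly convex and the ADMM parameter is sufficiently small, the dual objective error and the residuals are $o(1/k)$ \citep{dy17}; see also \citet{patrinos}. For the AWGFL this corresponds to a coefficient error $o(k^{-1/2})$. Three further lines of work come close to our question.

\begin{enumerate}
\item \textbf{Geometric convergence.} This is known for piecewise linear-quadratic problems \citep{yanghan} and for standard splittings of the LASSO, fused LASSO, group LASSO and sparse group LASSO \citep{yzz}. It also follows from strong convexity combined with rank and smoothness conditions \citep{dengyin}. These results do not cover the AWGFL, whose penalty is not polyhedral and whose constraint matrix has more rows than columns.

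\item \textbf{H\"older error bounds.} Exponents of the form $2^{-d}$, and the chains of repeated squaring that attain them, are classical for convex quadratic and semidefinite systems \citep{wangpang,sturm}. They yield polynomial upper bounds for alternating projections \citep{dlw} and for averaged iterations such as Douglas--Rachford \citep{blt}. Exact rates for alternating projections on certain nontransversal intersections are given by \citet{ochiai}. These are the closest predecessors of our results, and we take the idea of repeated squaring from this literature.

\item \textbf{Slow instances of ADMM.} \citet{chen} recently proved a lower bound for the ergodic residual using a family of problems that changes with the iteration horizon. \citet{kang} study slow regions of ADMM in conic programming. Our aim is one fixed regression problem that remains slow at every large iteration, together with a matching upper bound.
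\end{enumerate}

\subsection{Our Contribution:}

Throughout, the design has full column rank and the three ADMM parameters are constant over the iterations. Let $d$ be the number of groups that have at least two members and a positive group penalty. For $d\geq1$ put
\[
\alpha_d=\frac{2^{d-1}}{2^d-1}.
\]
The analysis answers three questions.

\begin{enumerate}
\item \emph{What rate always holds?} For all ADMM parameters and starting points, the coefficient error is $O(k^{-\alpha_d})$ and the residuals are $O(k^{-\alpha_d-1/2})$ (Theorem~\ref{thm:upper}). No smallness condition on the parameters is needed.

\item \emph{Can a favorable design or parameter choice improve it?} Suppose that the groups are consecutive and of size at least two, and that the group and fusion penalties are positive. For every full-rank design there is one response vector on which both exponents are exact for all ADMM parameters, from an open set of starting points that may depend on those parameters. The adaptive weights may be computed by least squares from that same response (Theorem~\ref{thm:lower}).

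\item \emph{Does the effect survive noise or a default start?} In the same setting, with nonrandom weights and Gaussian noise, the error is of order at least $k^{-\alpha_d}$ with probability at least of order $1/k$ (Theorem~\ref{thm:random}). For $d\geq2$, an example with specially chosen positive weights and one nonconsecutive group attains the exponents from the zero starting point, for all parameters in a prescribed compact range (Theorem~\ref{thm:cold}).
\end{enumerate}

An error bound alone does not show that an algorithm is slow, since the iterates might avoid the directions in which the bound is tight. The main new step is Proposition~\ref{prop:trap}, which shows that ADMM cannot leave such a direction once it is close to it. The proof does not need to know which constraints are active.

Section 2 gives the dual form of the algorithm and an energy inequality. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 discusses their scope.

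\section{Methodology}

\subsection{Model formulation:}

Let $\mathbf{Y}\in\R^n$ be the response, $\mathbf{X}\in\R^{n\times p}$ the design, and $\mathbf{W}$ a positive diagonal matrix of observation weights. Put $\bS=\mathbf{X}^\top\mathbf{W}\mathbf{X}/n$ and $\bxi=\mathbf{X}^\top\mathbf{W}\mathbf{Y}/n$. Given a partition of $\{1,\ldots,p\}$ into groups $G_g$, the AWGFL estimator $\hb$ minimizes
\begin{equation}\label{eq:objective}
\frac12\bbe^\top\bS\bbe-\bxi^\top\bbe
+\sum_{i=1}^p a_i|\beta_i|
+\sum_g b_g\|\bbe_g\|_2
+\sum_{j=1}^{p-1}c_j|\beta_{j+1}-\beta_j|.
\end{equation}
We have absorbed the three tuning parameters into the weights $a_i,b_g,c_j\geq0$. In \citet{reed}, each weight is a tuning parameter divided by the sum of a positive stabilizer and a power of $|\widetilde\beta_i|$, $\|\widetilde{\bbe}_g\|_2$ or $|\widetilde\beta_{j+1}-\widetilde\beta_j|$, where $\widetilde{\bbe}$ is an initial estimator.

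\paragraph{Assumption C1.} The matrix $\bS$ is positive definite, and the ADMM parameters $\rho_1,\rho_2,\rho_3$ are positive constants.

\medskip
This assumption is in force throughout. Let $(\bD\bbe)_j=\beta_{j+1}-\beta_j$ and $\bM\bbe=(\bbe,\bbe,\bD\bbe)\in\R^{3p-1}$. The penalty in \eqref{eq:objective} equals $\max_{\bw\in\cK}\bw^\top\bM\bbe$, where
\[
\cK=\{\bw=(\bs,\bu,\bz):\ |s_i|\leq a_i,\ \|\bu_g\|_2\leq b_g,\ |z_j|\leq c_j\}.
\]
Note that $\bM^\top\bw=\bs+\bu+\bD^\top\bz$ and $(\bD^\top\bz)_i=z_{i-1}-z_i$, with $z_0=z_p=0$. Define
\[
\be(\bw)=\bxi-\bM^\top\bw,\qquad
\phi(\bw)=\tfrac12\be(\bw)^\top\bS^{-1}\be(\bw),\qquad
\psi=\phi-\min_{\cK}\phi,
\]
and let $\cS$ be the set of minimizers of $\phi$ over $\cK$.

\begin{lem}\label{lem:dual}
Let $\bw^\circ\in\cS$. Then $\hb=\bS^{-1}\be(\bw^\circ)$, and
\[
\psi(\bw)\geq\tfrac12\|\bS^{-1/2}\bM^\top(\bw-\bw^\circ)\|_2^2\qquad(\bw\in\cK).
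\]
In particular, $\cS=\{\bw\in\cK:\bM^\top\bw=\bM^\top\bw^\circ\}$.
\end{lem}

\begin{proof}
Put $\bbe^\circ=\bS^{-1}\be(\bw^\circ)$. Optimality of $\bw^\circ$ gives $(\bw-\bw^\circ)^\top\bM\bbe^\circ\leq0$ on $\cK$. Hence $\bM^\top\bw^\circ=\bxi-\bS\bbe^\circ$ is a subgradient of the penalty at $\bbe^\circ$, so $\bbe^\circ=\hb$. Expanding the quadratic $\phi$ about $\bw^\circ$ gives the inequality.
\end{proof}

\subsection{Computational Algorithm:}

Algorithm 1 of \citet{reed} is ADMM for the constraints $(\boldsymbol\theta,\boldsymbol\eta,\boldsymbol\zeta)=\bM\bbe$, with parameters $\rho_1,\rho_2,\rho_3$ on the three blocks. Put
\[
\bR=\mathrm{diag}(\rho_1\mathbf I_p,\rho_2\mathbf I_p,\rho_3\mathbf I_{p-1}),\qquad \bB=\bR\bM .
\]
On $\R^{3p-1}$ we use the inner product $\langle\bw,\bw'\rangle=\bw^\top\bR^{-1}\bw'$ and write $\|\cdot\|$ for its norm. The adjoint of $\bB$ is then $\bM^\top$. Because $\cK$ is a product over the three blocks, the projection $\Pi$ onto $\cK$ in this norm is the Euclidean projection.

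Let $\by^{(k)}$ be $\bR$ times the vector of auxiliary variables, and let $\bw^{(k)}$ be $\bR$ times the vector of scaled dual variables. Soft-thresholding is the identity minus a projection, so the algorithm reads
\begin{align}
\bS\bbe^{(k+1)}&=\be(\bw^{(k)})-\bM^\top\bv^{(k)},
&\bv^{(k)}&=\bB\bbe^{(k+1)}-\by^{(k)},\label{eq:beta}\\
\bw^{(k+1)}&=\Pi\bigl(\bw^{(k)}+\bB\bbe^{(k+1)}\bigr),
&\by^{(k+1)}&=\bw^{(k)}+\bB\bbe^{(k+1)}-\bw^{(k+1)}.\label{eq:w}
\end{align}
Line \eqref{eq:beta} is a linear system for $\bbe^{(k+1)}$ with matrix $\bS+\bM^\top\bR\bM$. A \emph{starting point} is any pair $(\bw^{(0)},\by^{(0)})$.

Write $\Delta\bw=\bw^{(k+1)}-\bw^{(k)}$ and $\Delta\by=\by^{(k+1)}-\by^{(k)}$, so that $\Delta\bw+\Delta\by=\bv^{(k)}$. For $k\geq1$, the vector $\by^{(k)}$ is an outer normal to $\cK$ at $\bw^{(k)}$. Therefore $\langle\Delta\bw,\Delta\by\rangle\geq0$ and
\begin{equation}\label{eq:split}
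\|\Delta\bw\|^2+\|\Delta\by\|^2\leq\|\bv^{(k)}\|^2\leq2\|\Delta\bw\|^2+2\|\Delta\by\|^2 .
\end{equation}
The primal residual at iteration $k+1$ is $\bR^{-1}\Delta\bw$. The dual residual used by \citet{reed} is $\Delta\by$ with $\bD^\top$ applied to its third block. Let $\res_{k+1}$ be the larger of their Euclidean norms. Since $\bD^\top$ is injective, $\res_{k+1}\asymp\|\bv^{(k)}\|$, where $\asymp$ means that the ratio lies between two positive constants.

Let $L$ be the largest eigenvalue of $\bS^{-1}\bM^\top\bR\bM$. It is a Lipschitz constant for $\nabla\phi=-\bB\bS^{-1}\be$. Put $A=(L+1)(L+2)/4$ and
\[
V_k(\bw)=\tfrac12\|\bw^{(k)}-\bw\|^2+A\|\bv^{(k)}\|^2,\qquad
E_k=\psi(\bw^{(k)})+A\|\bv^{(k)}\|^2 .
\]
The next two results are stated for $k\geq1$. Their proofs also apply to $k=0$ when $\bw^{(0)}\in\cK$ and $\by^{(0)}=\mathbf0$.

\begin{lem}\label{lem:step}
For $k\geq1$ and $\bw\in\cK$,
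\begin{align}
\|\bv^{(k)}\|^2-\|\bv^{(k+1)}\|^2&\geq\frac{2}{L+2}\|\Delta\by\|^2,\label{eq:mono}\\
\psi(\bw^{(k+1)})-\psi(\bw)&\leq\langle\Delta\bw,\bw-\bw^{(k+1)}\rangle+\frac L2\|\Delta\by\|^2.\label{eq:prox}
\end{align}
\end{lem}

\begin{proof}
Let $\Delta\bbe=\bbe^{(k+2)}-\bbe^{(k+1)}$ and $\mathbf r=\bB\Delta\bbe$. Then $\bv^{(k+1)}=\Delta\bw+\mathbf r$. Subtracting two instances of \eqref{eq:beta} gives $\Delta\bbe^\top\bS\Delta\bbe=-\langle\mathbf r,\Delta\bw+\mathbf r-\Delta\by\rangle$. It follows that
\[
\|\bv^{(k)}\|^2-\|\bv^{(k+1)}\|^2
=2\langle\Delta\bw,\Delta\by\rangle+\|\Delta\by-\mathbf r\|^2+2\Delta\bbe^\top\bS\Delta\bbe
\geq\|\Delta\by-\mathbf r\|^2+\frac2L\|\mathbf r\|^2 .
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:mono}.

At the point $\widetilde\bw=\bw^{(k)}+\bv^{(k)}=\bw^{(k+1)}+\Delta\by$, equations \eqref{eq:beta} and \eqref{eq:w} give $-\nabla\phi(\widetilde\bw)=\bB\bbe^{(k+1)}=\by^{(k+1)}+\Delta\bw$. Bound $\phi(\bw)$ from below by the tangent plane at $\widetilde\bw$, and $\phi(\bw^{(k+1)})$ from above by that plane plus $\frac L2\|\Delta\by\|^2$. Since $\langle\by^{(k+1)},\bw-\bw^{(k+1)}\rangle\leq0$, subtraction gives \eqref{eq:prox}.
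\end{proof}

\begin{prop}[Energy inequality]\label{prop:energy}
For $k\geq1$, $j\geq0$ and $\bw\in\cK$,
\begin{align}
E_{k+1}\leq E_k-\tfrac14\|\bv^{(k)}\|^2,\qquad j\|\bv^{(k+j)}\|^2&\leq4E_k,\label{eq:descent}\\
V_{k+j}(\bw)+\frac{j}{4A}E_{k+j}&\leq V_k(\bw)+j\,\psi(\bw).\label{eq:energy}
\end{align}
\end{prop}

\begin{proof}
Add $A$ times \eqref{eq:mono} to \eqref{eq:prox}, expand the inner product into squares, and use \eqref{eq:split}. The result is
\begin{equation}\label{eq:onestep}
V_{k+1}(\bw)+\psi(\bw^{(k+1)})+\tfrac14\|\bv^{(k)}\|^2\leq V_k(\bw)+\psi(\bw).
\end{equation}
Taking $\bw=\bw^{(k)}$ gives the first inequality in \eqref{eq:descent}. The second follows by summation, because $\|\bv^{(k)}\|$ is nonincreasing. Since $4A\geq1$, we have $\psi(\bw^{(k+1)})+\frac14\|\bv^{(k)}\|^2\geq E_{k+1}/(4A)$. Summing \eqref{eq:onestep} and using the monotonicity of $E_k$ proves \eqref{eq:energy}.
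\end{proof}

\section{Asymptotic Properties:}

The limit in this section is $k\to\infty$ for a fixed data set. The constant $C$ may depend on the problem, the parameters and the starting point. We begin with a version of the error bound of \citet{wangpang}, and include a proof to make clear that only the curved constraints count. We use the theorem of \citet{hoffman}: the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints.

\begin{lem}[Error bound]\label{lem:eb}
Let $P$ be a polyhedron, let $U_1,\ldots,U_d$ be linear maps, and suppose that $T=\{\bw\in P:\|U_g\bw\|_2\leq b_g,\ g\leq d\}$ is nonempty. Put
\[
\gamma(\bw)=\dist(\bw,P)+\sum_{g\leq d}(\|U_g\bw\|_2-b_g)_+ .
\]
On every bounded set, $\dist(\bw,T)\leq C\gamma(\bw)^{2^{-d}}$.
\end{lem}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Projecting onto $P$ moves $\bw$ by at most $\gamma(\bw)$ and increases $\gamma$ by at most a constant factor. We may therefore assume $\bw\in P$.

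Suppose that some $\overline\bw\in P$ satisfies all $d$ constraints with slack at least $\eta>0$. Then $(\eta\bw+\gamma\overline\bw)/(\eta+\gamma)\in T$, where $\gamma=\gamma(\bw)$. Thus $\dist(\bw,T)\leq C\gamma$, which suffices because $\gamma$ is bounded.

Otherwise, the convex theorem of the alternative \citep[Theorem 21.1]{rock} gives numbers $\pi_g\geq0$, not all zero, such that $F(\bw)=\sum_g\pi_g(\|U_g\bw\|_2^2-b_g^2)$ is nonnegative on $P$. Fix $\bw^\circ\in T$. It minimizes $F$ over $P$, with value zero, so
\[
\sum_g\pi_g\|U_g(\bw-\bw^\circ)\|_2^2\leq F(\bw)\leq C\gamma(\bw).
\]
Choose $g$ with $\pi_g>0$ and let $P'=\{\bw\in P:U_g\bw=U_g\bw^\circ\}$. The first inequality shows that $T\subseteq P'$, so $T$ is cut out of $P'$ by the other $d-1$ constraints. Hoffman's theorem gives $\dist(\bw,P')\leq C\gamma(\bw)^{1/2}$, and the induction hypothesis completes the proof.
\end{proof}

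\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption C1 holds, and let $d$ be the number of groups with $|G_g|\geq2$ and $b_g>0$. If $d\geq1$, then from every starting point
\[
\|\bbe^{(k)}-\hb\|_2=O(k^{-\alpha_d}),\qquad \res_k=O(k^{-\alpha_d-1/2}).
\]
If $d=0$, both quantities decay geometrically. If all $c_j$ vanish, these statements hold with $\min(d,1)$ in place of $d$.
\end{theorem}

\begin{proof}
Put $N=2^{d+1}$ and fix $\bw^\circ\in\cS$. Apply Lemma~\ref{lem:eb} with $P$ defined by $\bM^\top\bw=\bM^\top\bw^\circ$ and the polyhedral constraints of $\cK$. Together with Hoffman's theorem and Lemma~\ref{lem:dual}, it gives
\begin{equation}\label{eq:growth}
\dist(\bw,\cS)\leq C\psi(\bw)^{1/N}\qquad(\bw\in\cK).
\end{equation}
If all $c_j$ vanish, the constraints defining $\cS$ separate over the groups. Applying the lemma to each group then gives \eqref{eq:growth} with $\min(d,1)$ in place of $d$.

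In \eqref{eq:prox}, let $\bw$ be the point of $\cS$ nearest to $\bw^{(k+1)}$. By \eqref{eq:split} and \eqref{eq:growth},
\[
\psi(\bw^{(k+1)})\leq C\|\bv^{(k)}\|\,\psi(\bw^{(k+1)})^{1/N}+\tfrac L2\|\bv^{(k)}\|^2 .
\]
Since $\|\bv^{(k)}\|$ is nonincreasing and $N/(N-1)\leq2$, we obtain
\begin{equation}\label{eq:kl}
E_{k+1}\leq C\|\bv^{(k)}\|^{N/(N-1)} .
\end{equation}
Hence \eqref{eq:descent} gives $E_k-E_{k+1}\geq E_{k+1}^{1+\chi}/C$, where $\chi=1-2/N$. For $d=0$ this is geometric decay of $E_k$.

For $d\geq1$ we conclude as in the standard \L ojasiewicz argument \citep{attouch}, and may assume that all $E_k$ are positive. If $E_{k+1}\geq E_k/2$, then
\[
E_{k+1}^{-\chi}-E_k^{-\chi}\geq\chi E_k^{-1-\chi}(E_k-E_{k+1})\geq1/C.
\]
Otherwise the same difference is at least $(2^\chi-1)E_1^{-\chi}$. Thus $E_k=O(k^{-1/\chi})=O(k^{-2\alpha_d})$, and \eqref{eq:descent} gives $\|\bv^{(k)}\|=O(k^{-\alpha_d-1/2})$. In all cases, \eqref{eq:beta} and Lemma~\ref{lem:dual} give $\|\bbe^{(k+1)}-\hb\|_2^2\leq CE_k$.
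\end{proof}

\section{Lower Bounds:}

\subsection{Construction of the data:}

\paragraph{Assumption L1.} The indices are divided into consecutive intervals $I_g=\{f_g,\ldots,l_g\}$, $g=1,\ldots,d$, each of size at least two. An integer $m\geq1$ satisfies $m+1\leq l_1$, and either $m=1$ or $d\geq2$. The groups are $G_1=I_1\setminus\{2,\ldots,m\}$, the intervals $G_g=I_g$ for $g\geq2$, and the singletons $\{2\},\ldots,\{m\}$. All group and fusion weights are positive.

\medskip
For $m=1$ there are no singletons, and L1 describes an arbitrary partition into consecutive groups of size at least two. Larger values of $m$ are used only in Theorem~\ref{thm:cold}.

Edge $j$ joins the indices $j$ and $j+1$. Call the edges $1,\ldots,m$ and $l_1,\ldots,l_{d-1}$ \emph{free}, and all other edges \emph{tight}. A \emph{configuration} consists of numbers $z_j^\star\in(-c_j/2,c_j/2)$ on the free edges, and unit vectors $\bn_g\in\R^p$ supported on $G_g$, such that
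\[
0<n_{1,1}=n_{1,m+1}<n_{1,m+2}<\cdots<n_{1,l_1},\qquad
0=n_{g,f_g}<n_{g,f_g+1}<\cdots<n_{g,l_g}\quad(g\geq2).
\]
Given also \emph{slacks} $t_g\in[0,b_g/2]$, define $\bw^\star=(\bs^\star,\bu^\star,\bz^\star)$ as follows. Set $s_i^\star=a_i$ for all $i$, and $z_j^\star=c_j$ on the tight edges. On $G_g$ let $\bu^\star$ equal $(b_g-t_g)\bn_g$, and on a singleton let it equal the weight of that group. The data are
\begin{equation}\label{eq:data}
\bxi=\bM^\top\bw^\star .
\end{equation}
They arise from the response $\mathbf Y=\mathbf X\bS^{-1}\bxi$. Since $\bw^\star\in\cK$, we have $\bw^\star\in\cS$, $\psi=\phi$ and $\hb=\mathbf0$.

Let $\bde_i$ denote coordinate vectors. Put $q=2^d$, $\bta_1=\bde_{m+1}-\bde_1$, and $\bta_g=\bde_{f_g}$ for $g\geq2$, so that $\bta_g^\top\bn_g=0$. The slow direction and the coordinate along it are
\[
\bom=\Bigl(\mathbf0,\ \bta_1,\ -\sum_{j\leq m}\bde_j\Bigr),\qquad
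x(\bw)=\frac1m\sum_{j\leq m}(z_j^\star-z_j).
\]
Observe that $\bM^\top\bom=\mathbf0$.

In this section the vectors $\bn_g$, restricted to their groups, range over a fixed compact set of admissible values. The constants $C,\varepsilon_0,\varepsilon_1$ may depend on that set, on the sizes and weights of $G_1,\ldots,G_d$, and on a positive lower bound for the $c_j$. They may also depend on positive upper and lower bounds for the $\rho_i$ and the eigenvalues of $\bS$. \emph{They do not depend on $m$, on the slacks or on the free $z_j^\star$.} Because $\bD$ has operator norm at most two, $L$ and $A$ are bounded by such constants. Moreover,
\begin{equation}\label{eq:x}
\|\bom\|\leq C\sqrt m,\qquad |x(\bw)-x(\bw')|\leq C\|\bw-\bw'\|/\sqrt m .
\end{equation}

\begin{lem}[Near-solutions lie near a line]\label{lem:rigid}
Suppose Assumption L1 holds. Let $0<h\leq m^{-1/2}$ and $t_g\leq h^{2^{g-1}}$ for all $g$. If $\bw\in\cK$ and $\|\be(\bw)\|_2\leq h^{q/2}$, then
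\[
\|\bw-\bw^\star-x(\bw)\bom\|\leq C\sqrt m\,h,\qquad x(\bw)^2\leq Ch .
\]
\end{lem}

\begin{proof}
Write $\be=\be(\bw)$, $h_g=h^{2^{g-1}}$ and $\bmu=\bz^\star-\bz$, with $\mu_0=\mu_p=0$. For $i\in G_g$, put $\sigma_i=s_i^\star-s_i$ and $\overline u_i=u_i-b_gn_{g,i}$. For a singleton $i$, put $\sigma_i=(s_i^\star-s_i)+(u_i^\star-u_i)$ and $\overline u_i=0$. Then $\sigma_i\geq0$ for all $i$, $\mu_j\geq0$ on the tight edges, and
\begin{equation}\label{eq:balance}
\overline\bu=\bsi+\bD^\top\bmu-\be-\sum_g t_g\bn_g .
\end{equation}
Let $\bnu_g=\bn_g$ for $g\geq2$. Let $\bnu_1$ be $\bn_1$ with the value $n_{1,1}$ inserted on the singletons, so that $\|\bnu_1\|_2\leq\sqrt m$. The vector $\bD\bnu_g$ is positive on the tight edges inside $I_g$, equals $-n_{g,l_g}$ on edge $l_g$ if $g<d$, and vanishes elsewhere.

The constraint $\|\bu_g\|_2\leq b_g$ says that $\|\overline\bu_g\|_2^2\leq-2b_g\bnu_g^\top\overline\bu$. Substituting \eqref{eq:balance} gives
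\begin{equation}\label{eq:chain}
\frac{\|\overline\bu_g\|_2^2}{2b_g}+\bnu_g^\top\bsi+\sum_{j\ \mathrm{tight}}(\bD\bnu_g)_j\mu_j
\leq n_{g,l_g}\mu_{l_g}+2h_g .
\end{equation}
Here we used $t_g\leq h_g$ and $\|\bnu_g\|_2\|\be\|_2\leq h_g$. For $g=1$ and $m>1$, the latter holds because $q\geq4$ and $\sqrt m\,h^2\leq h$. Every term on the left of \eqref{eq:chain} is nonnegative, so $\mu_{l_g}\geq-Ch_g$.

We show that $\mu_{l_g}\leq Ch_g$ by downward induction, starting from $\mu_{l_d}=0$. Suppose this holds for some $g\geq2$. Edge $f_g$ is tight, so \eqref{eq:chain} gives $\mu_{f_g}\leq Ch_g$ and $|\overline u_{f_g}|\leq Ch_g^{1/2}=Ch_{g-1}$. Coordinate $f_g$ of \eqref{eq:balance} then yields
\[
\mu_{l_{g-1}}+\sigma_{f_g}=\overline u_{f_g}+\mu_{f_g}+e_{f_g}\leq Ch_{g-1}.
\]
This completes the induction and also shows that $\sigma_{f_g}\leq Ch$.

It now follows from \eqref{eq:chain} that $\sum_i\sigma_i\leq Ch$ and that $|\mu_j|\leq Ch$ for $j>m$. For $2\leq i\leq m$, equation \eqref{eq:balance} reads $\mu_i-\mu_{i-1}=\sigma_i-e_i$. Consequently,
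\[
|\mu_j-x(\bw)|\leq\sum_i\sigma_i+\sqrt m\|\be\|_2\leq Ch\qquad(j\leq m).
\]
On the singletons $|u_i-u_i^\star|\leq\sigma_i$, and elsewhere $u_i-u_i^\star=\sigma_i+\mu_{i-1}-\mu_i-e_i$. Thus each of the at most $Cm$ coordinates of $\bw-\bw^\star-x(\bw)\bom$ is bounded in absolute value by $Ch$. Finally, the first coordinate of \eqref{eq:balance} and the case $g=1$ of \eqref{eq:chain} give $|x(\bw)|\leq C\sqrt h$.
\end{proof}

\begin{lem}[A curve of near-solutions]\label{lem:curve}
Under Assumption L1, for $0<x\leq1/C$ there is a point $\bw[x]\in\cK$ with
\[
x(\bw[x])=x,\qquad\|\bw[x]-\bw^\star-x\bom\|\leq Cx^2,\qquad\|\be(\bw[x])\|_2\leq Cx^q .
\]
\end{lem}

\begin{proof}
Put $x_1=x$ and $x_{g+1}=3x_g^2/(b_gn_{g,l_g})$, so that $x_{g+1}\leq Cx^{2^g}$. For small $x$ this sequence decreases and stays below $\min_jc_j/2$. Define $\bw[x]$ by $\bs=\bs^\star$ and
\[
\bu=\bu^\star+\sum_{g=1}^d(x_g\bta_g-x_{g+1}\bde_{l_g}),\qquad
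\bz=\bz^\star-x\sum_{j\leq m}\bde_j-\sum_{g<d}x_{g+1}\bde_{l_g}.
\]
Only free edges change, so $|z_j|\leq c_j$. Since $\|x_g\bta_g-x_{g+1}\bde_{l_g}\|_2^2\leq3x_g^2$ and $2(b_g-t_g)\geq b_g$,
\[
\|\bu_g\|_2^2\leq(b_g-t_g)^2-b_gn_{g,l_g}x_{g+1}+3x_g^2\leq b_g^2 .
\]
Thus $\bw[x]\in\cK$. In $\bM^\top(\bw[x]-\bw^\star)$ all terms cancel except $-x_{d+1}\bde_p$, and the three assertions follow.
\end{proof}

\subsection{Persistence of slow convergence:}

The two lemmas are used in alternation. Comparison with $\bw[x]$ shows that the slow coordinate needs a long time to halve. During that time the energy falls far enough to force the iterate back toward the line.

\begin{prop}\label{prop:trap}
Suppose Assumptions C1 and L1 hold, with data \eqref{eq:data}. There are constants $\varepsilon_0,\varepsilon_1>0$ with the following property. Assume that
\begin{equation}\label{eq:entry}
0<x_0\leq\varepsilon_1m^{-1/4},\qquad V_1(\bw^\star+x_0\bom)<\varepsilon_0^2mx_0^2 .
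\end{equation}
Then there are $\kappa,\kappa'>0$ and $k_1$ such that, for each $k\geq k_1$, the condition
\begin{equation}\label{eq:slack}
t_g\leq\bigl(\kappa k^{-1/(q-1)}\bigr)^{2^{g-1}}\qquad(g=1,\ldots,d)
\end{equation}
implies $\|\be(\bw^{(k)})\|_2\geq\kappa'k^{-\alpha_d}$ and $\|\bbe^{(k+1)}-\hb\|_2\geq\kappa'k^{-\alpha_d}$. The numbers $\kappa,\kappa',k_1$ depend only on $m$, $x_0$ and the quantities on which $C$ depends.
\end{prop}

\begin{proof}
We choose $\varepsilon_0\leq1$ first, and then $\varepsilon_1$ sufficiently small in terms of $\varepsilon_0$. No constant $C$ below depends on either choice. By \eqref{eq:energy}, the sequence $V_j(\bw^\star)$ is nonincreasing, and $V_1(\bw^\star)\leq Cmx_0^2$. Hence \eqref{eq:x} gives $|x(\bw^{(j)})|\leq C_0x_0$ for all $j\geq1$, with a constant $C_0\geq1$.

Call a pair $(j,x)$ \emph{good} if $0<x\leq C_0x_0$ and $V_j(\bw^\star+x\bom)\leq\varepsilon_0^2mx^2$. The pair $(1,x_0)$ is good. For any good pair, Lemma~\ref{lem:curve} gives
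\[
V_j(\bw[x])\leq2\varepsilon_0^2mx^2+Cx^4\leq3\varepsilon_0^2mx^2,\qquad\psi(\bw[x])\leq Cx^{2q}.
\]
Let $J=\lceil\varepsilon_0^2mx^{2-2q}\rceil$. Since $x\leq\varepsilon_0$ and $q\geq2$, rounding up costs at most a factor of two. Applying \eqref{eq:energy} at $\bw[x]$ yields
\begin{equation}\label{eq:epoch}
V_{j+i}(\bw[x])\leq C\varepsilon_0^2mx^2\quad(0\leq i\leq J),\qquad E_{j+J}\leq Cx^{2q}.
\end{equation}
By \eqref{eq:x}, we can fix $\varepsilon_0$ so that
\begin{equation}\label{eq:half}
x(\bw^{(j+i)})\geq x/2\qquad(0\leq i\leq J).
\end{equation}

Suppose that $t_g\leq x^{2^g}$ for all $g$, and put $x'=x(\bw^{(j+J)})$. By the second bound in \eqref{eq:epoch}, Lemma~\ref{lem:rigid} applies to $\bw^{(j+J)}$ with $h=Cx^2$. This $h$ is at most $m^{-1/2}$ when $\varepsilon_1$ is small. Therefore
\[
V_{j+J}(\bw^\star+x'\bom)\leq Cmx^4+E_{j+J}\leq Cmx^4\leq\varepsilon_0^2m(x')^2,
\]
again for small $\varepsilon_1$. Thus $(j+J,x')$ is good, and $x'\geq x/2$.

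Now fix $k$ so large that $\underline x=\frac12(\varepsilon_0^2/k)^{1/(2q-2)}\leq x_0$, and assume $t_g\leq\underline x^{2^g}$ for all $g$. Repeat the preceding step, beginning at $(1,x_0)$. If a step ends by time $k$, then its length satisfies $J\leq k$. This forces $x\geq2\underline x$ and hence $x'\geq\underline x$, so the next step is permitted. Time $k$ is therefore covered by a step with $x\geq\underline x$, and \eqref{eq:half} gives $x(\bw^{(k)})\geq\underline x/2$.

Take $h=\vartheta\underline x^2$, where $\vartheta\leq1$ is so small that $C\vartheta<1/4$ for the constant of Lemma~\ref{lem:rigid}. Define $\kappa$ by $h=\kappa k^{-1/(q-1)}$. Condition \eqref{eq:slack} implies the assumption on the slacks just made. Since $x(\bw^{(k)})^2>Ch$, Lemma~\ref{lem:rigid} forces
\begin{equation}\label{eq:elow}
\|\be(\bw^{(k)})\|_2>h^{q/2}=\kappa^{q/2}k^{-\alpha_d}.
\end{equation}

It remains to pass to the coefficients. The following estimates are uniform under \eqref{eq:slack}. Let $j=\lfloor k/3\rfloor$. Inequality \eqref{eq:energy} at $\bw^\star$ gives $E_j=O(1/k)$. Lemma~\ref{lem:rigid}, with $h$ a large multiple of $k^{-1/q}$, then gives $V_j(\bw^\star)=O(k^{-1/q})$. A second use of \eqref{eq:energy} gives $E_{2j}=O(k^{-1-1/q})$, and \eqref{eq:descent} gives $\|\bv^{(k)}\|=O(k^{-1-1/(2q)})$. This is $o(k^{-\alpha_d})$ because $\alpha_d\leq1$. The conclusion follows from \eqref{eq:beta}, \eqref{eq:elow} and $\hb=\mathbf0$.
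\end{proof}

\subsection{Exactness of the exponent:}

We say that a run of the algorithm \emph{has the exact rate} if, as $k\to\infty$,
\begin{equation}\label{eq:exact}
\|\bbe^{(k)}-\hb\|_2\asymp k^{-\alpha_d},\qquad\res_k\asymp k^{-\alpha_d-1/2}.
\end{equation}
Every run with zero slacks that satisfies \eqref{eq:entry} has the exact rate. Indeed, Theorem~\ref{thm:upper} gives the upper bounds. Proposition~\ref{prop:trap} gives the first lower bound and shows that $E_k$ is at least of order $k^{-2\alpha_d}$. The second lower bound then follows from \eqref{eq:kl}, since $2\alpha_d(N-1)/N=\alpha_d+1/2$.

\begin{theorem}[Every full-rank design]\label{thm:lower}
Let $\bS$ be positive definite, and let the partition consist of $d\geq1$ consecutive groups of size at least two. Let the weights $a_i\geq0$, $b_g>0$ and $c_j>0$ be constants, or more generally bounded continuous functions of $\bxi$. There is a response $\mathbf Y$ such that, for every $\rho_1,\rho_2,\rho_3>0$, the exact rate \eqref{eq:exact} holds on a nonempty open set of starting points.
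\end{theorem}

\begin{proof}
Take $m=1$, zero slacks, $z_j^\star=0$ on the free edges, and any admissible vectors $\bn_g$. Through the weights, $\bM^\top\bw^\star$ is a bounded continuous function of $\bxi$. Brouwer's theorem therefore gives a solution of \eqref{eq:data}. Fix this $\bxi$ and the resulting weights. Neither depends on the ADMM parameters.

Given those parameters, start from $\bw^{(0)}=\bw[x_0]$ and $\by^{(0)}=\mathbf0$. By \eqref{eq:beta} and Lemma~\ref{lem:curve}, $\|\bv^{(0)}\|\leq Cx_0^q$. Inequality \eqref{eq:energy} with $k=0$ gives $V_1(\bw[x_0])\leq Cx_0^{2q}$, and hence $V_1(\bw^\star+x_0\bom)\leq Cx_0^4$. Thus \eqref{eq:entry} holds for small $x_0$. The iteration is continuous, so \eqref{eq:entry} defines an open set of starting points.
\end{proof}

\begin{rmk}
The adaptive weights of \citet{reed} are bounded because of their stabilizer. They are continuous in $\bxi$ when the initial estimator is weighted least squares, or weighted ridge or LASSO with fixed tuning. Theorem~\ref{thm:lower} covers these estimators for all positive values of the group and fusion tuning parameters.
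\end{rmk}

\begin{rmk}\label{rmk:stop}
Suppose that a run with the exact rate is stopped when $\res_k\leq\epsilon$. As $\epsilon\to0$, the stopping time has order $\epsilon^{-2/(2\alpha_d+1)}$, and the returned coefficients have an error of exact order $\epsilon^{2^d/(2^{d+1}-1)}$. With many groups, the stopping rule therefore delivers about half as many correct digits as its tolerance suggests.
\end{rmk}

The data with zero slacks form a set of codimension $d$. Even so, the probability of falling close enough to that set has a lower bound whose order does not depend on $d$ or $p$.

\begin{theorem}[Gaussian noise]\label{thm:random}
In the setting of Theorem~\ref{thm:lower}, let the weights be nonrandom and let $\mathbf Y$ be Gaussian with any mean and nonsingular covariance. For every $\rho_1,\rho_2,\rho_3>0$ and each starting point in the open set constructed there, there is $\kappa_0>0$ such that, for all large $k$,
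\[
\mathbb P\bigl(\|\bbe^{(k)}-\hb\|_2\geq\kappa_0k^{-\alpha_d}\bigr)\geq\frac{\kappa_0}{k}.
\]
Consequently, $\mathbb E\|\bbe^{(k)}-\hb\|_2^2\geq\kappa_0^3\,k^{-2-1/(2^d-1)}$.
\end{theorem}

\begin{proof}
Fix the starting point. By continuity, \eqref{eq:entry} persists for all sufficiently small slacks and all configurations in a compact neighborhood of the one used in Theorem~\ref{thm:lower}. Let $\Xi_k$ be the set of data \eqref{eq:data} obtained from these configurations and from slacks satisfying \eqref{eq:slack}. Up to a fixed translation, these data are
\begin{equation}\label{eq:polar}
\sum_{g=1}^d(b_g-t_g)\bn_g+\sum_{g=1}^dz^\star_{j_g}\bD^\top\bde_{j_g},
\end{equation}
where $j_1=1$ and $j_g=l_{g-1}$ for $g\geq2$.

Let $\mathcal L_g$ be the space of vectors supported on $G_g$ and orthogonal to $\bta_g$. The matrix with entries $\bta_g^\top\bD^\top\bde_{j_{g'}}$ is triangular, with diagonal $(2,1,\ldots,1)$. Hence $\R^p$ is the direct sum of the spaces $\mathcal L_g$ and the lines spanned by the $\bD^\top\bde_{j_g}$. The admissible $\bn_g$ form a relatively open subset of the unit sphere of $\mathcal L_g$, which is one of its two points when $|G_g|=2$. Thus \eqref{eq:polar} uses polar coordinates in each $\mathcal L_g$, with radius $b_g-t_g$. For large $k$, the Lebesgue measure of $\Xi_k$ is therefore at least a positive constant times
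\[
\prod_{g=1}^d\bigl(\kappa k^{-1/(q-1)}\bigr)^{2^{g-1}}=\frac{\kappa^{q-1}}{k}.
\]
The sets $\Xi_k$ lie in one bounded set, on which the density of $\bxi$ is bounded away from zero. Proposition~\ref{prop:trap} applies on $\Xi_k$ and gives the result.
\end{proof}

The preceding starting points were chosen with knowledge of the problem. We remove this dependence by taking $m$ large. The slow direction then becomes so long that every bounded starting point is, in relative terms, close to it.

\begin{theorem}[Zero starting point]\label{thm:cold}
Let $d\geq2$ and $\Lambda\geq1$. There are a dimension $p$, a partition into $d$ pairs and $p-2d$ singletons, positive weights, and a vector $\bxi$ with the following property. The exact rate \eqref{eq:exact} holds for every $\bS$ with eigenvalues in $[1/\Lambda,\Lambda]$, all $\rho_1,\rho_2,\rho_3\in[1/\Lambda,\Lambda]$, and every starting point of Euclidean norm at most $\Lambda$. In particular, it holds for $\bS=\mathbf I_p$ and the zero starting point.
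\end{theorem}

\begin{proof}
In Assumption L1 take $l_1=m+1$ and let the other intervals have size two. Then $G_1=\{1,m+1\}$ and $p=m+2d-1$. On the singletons, let the LASSO and group weights equal $1/m$. Let all other weights equal one. Take zero slacks and $x_0=m^{-1/3}$. Put $z_j^\star=x_0$ for $j\leq m$, which is admissible for $m>8$, and $z_j^\star=0$ on the other free edges.

The first $m$ fusion coordinates of $\bw^\star+x_0\bom$ vanish. Hence this vector has norm at most $C$, and so does $\bxi=\bM^\top(\bw^\star+x_0\bom)$. Here $C$ depends only on $d$ and $\Lambda$. Since $\mathbf0\in\cK$, the projection $\Pi$ does not increase norms. Equations \eqref{eq:beta} and \eqref{eq:w} therefore bound $\bbe^{(1)},\bw^{(1)},\by^{(1)},\bbe^{(2)}$ and $\bv^{(1)}$ by $C$. It follows that
\[
V_1(\bw^\star+x_0\bom)\leq C,\qquad\text{whereas}\qquad mx_0^2=m^{1/3},\quad m^{1/4}x_0=m^{-1/12}.
\]
The constants $\varepsilon_0,\varepsilon_1$ also depend only on $d$ and $\Lambda$. One sufficiently large $m$ therefore satisfies \eqref{eq:entry} for all the stated designs, parameters and starting points.
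\end{proof}

\section{Conclusions:}

For full-rank designs, the convergence theorem of \citet{reed} can be strengthened to the rate $k^{-\alpha_d}$, and no larger exponent depending only on $d$ is valid. Table~\ref{tab:rates} lists the resulting orders. With ten groups, the number used in their simulations, the coefficient exponent is within $0.0005$ of $1/2$. In particular, the exponents $1/2$ for the coefficients and $1$ for the residuals cannot be raised uniformly over fixed finite-dimensional problems, even with an orthogonal design. The deterioration with $d$ requires both the group and the fusion penalty. Without the former the rate is geometric, and without the latter the coefficient error is $O(1/k)$.

\begin{table}[htbp]
\centering
\caption{Exact worst-case orders for a full-rank design with $d$ penalized groups of size at least two. The last column follows from Remark~\ref{rmk:stop}.}
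\label{tab:rates}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\hline
$d$ & Coefficient error & Residuals & Error of these runs at tolerance $\epsilon$\\
\hline
1 & $k^{-1}$ & $k^{-3/2}$ & $\epsilon^{2/3}$\\
2 & $k^{-2/3}$ & $k^{-7/6}$ & $\epsilon^{4/7}$\\
3 & $k^{-4/7}$ & $k^{-15/14}$ & $\epsilon^{8/15}$\\
10 & $k^{-512/1023}$ & $k^{-2047/2046}$ & $\epsilon^{1024/2047}$\\
\hline
\end{tabular}
\end{table}

The results have several limitations. The slow data lie on or near the boundary of the region where $\hb=\mathbf0$, and we do not claim that a typical data set is slow. The constants depend on the instance, and the constant in Theorem~\ref{thm:random} may be very small. We have not proved a matching upper bound for the mean squared error in that theorem. Theorem~\ref{thm:cold} uses a nonconsecutive group and freely chosen positive weights. Both are permitted by the original convergence theorem, but we have not derived those weights from an initial estimator.

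Two questions remain open. The first is the exact exponent for singular designs, including $p>n$, where the proof of \eqref{eq:mono} no longer applies. The second is whether ADMM parameters that vary with the iteration can restore a geometric rate on the examples constructed here.

\end{document}
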